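\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\HS{\mathrm{HS}}

\begin{document}
\title{On the admissible sampling rules of doubly stochastic block gradient descent for linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each step of doubly stochastic block gradient descent (DSBGD) corrects one block of the unknown by means of one equation. Its regularization theory assumes that the two indices are drawn independently. We ask which other orders the method tolerates, and give a complete classification of the rules that draw independent epochs of a fixed length from an arbitrary distribution. Such a rule converges for every Hilbert--Schmidt operator, with some constant stepsize, if and only if every block index is a fresh draw given the past, or every data index is a fresh draw given the future. In that case DSBGD with early stopping is a regularization method. For any other rule there is a single Hilbert--Schmidt operator on which the residual blows up almost surely, with exact data and for every constant stepsize. Thus either index may be reshuffled or cycled, but not both. For sweeps through all index pairs, in any order, stepsizes proportional to $k^{-\alpha}$ restore the regularizing property when $\frac13<\alpha\le1$ and fail to do so when $\alpha<\frac13$.
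\end{abstract}

\section{Introduction}

This paper concerns the order of the updates in stochastic iterative methods for the linear inverse problem
\begin{equation}\label{eqn:lin}
Ax=y^\dag .
\end{equation}
Here $A$ is a bounded operator between products of real Hilbert spaces $X=X_1\times\cdots\times X_{n_x}$ and $Y=Y_1\times\cdots\times Y_{n_y}$, with $n_x,n_y\ge2$. The exact data are $y^\dag=Ax^\dag$, and one observes $y^\delta=y^\dag+\xi$ with $\|\xi\|\le\delta$. Let $D_j^X$ and $D_i^Y$ be the orthogonal projectors onto $X_j$ and $Y_i$, and put $A_i=D_i^YA$ and $L=\max_i\|A_i\|^2$.

Stochastic gradient descent (SGD) uses one equation per step, and block coordinate descent changes one block per step. Doubly stochastic block gradient descent (DSBGD) does both:
\begin{equation}\label{eqn:dsbgd}
x_{k+1}^\delta=x_k^\delta-\eta_kB_k(Ax_k^\delta-y^\delta),\qquad B_k=D_{j_k}^XA^*D_{i_k}^Y .
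\end{equation}
We call $i_k$ the data index and $j_k$ the block index. Xia and Zhou \cite{XZ} studied \eqref{eqn:dsbgd} as a regularization method when all indices are independent and uniform. They name random shuffling as an alternative and leave its analysis open.

For the two parent methods, no order can cause a blow-up. With exact data and $\eta_k\|A\|^2\le2$, a step of SGD never increases the error, and a coordinate step never increases the residual. A step of DSBGD can increase both. This leads to the following question: \emph{for which sampling rules does DSBGD converge, whatever the forward operator?}

We answer it for all rules built from independent epochs of a fixed length, with arbitrary dependence inside an epoch. Exactly two families work, and they are mirror images of each other (Theorem \ref{thm:class}). They yield regularization methods (Theorem \ref{thm:reg}), while every other rule diverges on a fixed operator for all constant stepsizes (Theorem \ref{thm:div}). Random reshuffling of the pairs $(i,j)$ is among the divergent rules. For it, and for all other sweeps through the pairs, we find the critical decay exponent of the stepsize (Theorem \ref{thm:perm}).

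The closest results are the following. Independent sampling is treated in \cite{XZ} for DSBGD, in \cite{JinLiu} for block coordinate descent, and in \cite{RHRL,DuSun} for doubly stochastic Gauss--Seidel methods in finite dimensions. Cyclic block coordinate descent for tensor product operators is analyzed in \cite{RNH}. Xu and Yin \cite{XuYin} combine sampled gradients with sweeps over the blocks for general optimization problems. On the negative side, Razaviyayn et al.\ \cite[Example 2]{RHRL} report divergence of entrywise Gauss--Seidel updates in uniform, cyclic and permuted order. Those updates do not average to a gradient, whereas the operators $B_k$ of a sweep through all pairs sum exactly to $A^*$. De Sa \cite{DeSa} showed that reshuffling can be worse than independent sampling for SGD. We know of no earlier necessary and sufficient condition on the sampling rule of a doubly stochastic method.

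Our starting point is that an epoch of \eqref{eqn:dsbgd} is a Landweber step with an unmatched backprojector, a known source of divergence \cite{EH,DHHR}. We show that stability forces the mean backprojector to preserve the rank of certain matrices. This makes an infinite family of cumulants of the index sequence vanish. Fourier analysis in the position within the epoch then leaves only two possibilities.

Section \ref{sec:main} states the theorems. Sections \ref{sec:reg} and \ref{sec:div} prove sufficiency and necessity, and Section \ref{sec:perm} treats sweeps through all pairs. Two auxiliary lemmas are proved in Appendix \ref{app}. We write $x_k$ for the iterates with exact data, using the same indices and the same initial guess $x_1$, and set $e_k=x_k-x^\dag$ and $r_k=Ae_k$. The null space is denoted by $\mathcal N(\cdot)$ and the Hilbert--Schmidt norm by $\|\cdot\|_\HS$. The positive constants $c$ and $C$ may change from line to line and never depend on $k$ or $\delta$.

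\section{Main results and discussions}\label{sec:main}

The numbers $n_x$ and $n_y$ are fixed throughout, while the spaces and the operator may vary.

\begin{definition}
A \emph{sampling rule} is a probability distribution $\pi$ on the words $w=(i_1,j_1,\dots,i_m,j_m)$, for some fixed $m\ge1$, such that all the weights
\[
p_i=\frac1m\sum_{k=1}^m\Prob(i_k=i),\qquad q_j=\frac1m\sum_{k=1}^m\Prob(j_k=j)
\]
are positive. DSBGD with this rule runs in epochs of $m$ steps, whose indices are independent words with law $\pi$. The rule is \emph{admissible} if at least one of the following conditions holds:
\begin{itemize}
\item[\rm(R1)] $\Prob(j_k=j\mid i_1,j_1,\dots,j_{k-1},i_k)=q_j$ for all $j$ and all $k\le m$;
\item[\rm(R2)] $\Prob(i_k=i\mid j_k,i_{k+1},\dots,i_m,j_m)=p_i$ for all $i$ and all $k\le m$.
\end{itemize}
\end{definition}

In (R1) each block index has law $q$ given all letters to its left. In (R2) each data index has law $p$ given all letters to its right. We say that DSBGD \emph{converges} for $A$ if, for all $x_1$ and $x^\dag$, there is a random $x_*$ with $Ax_*=y^\dag$ almost surely and $\E[\|x_k-x_*\|^2]\to0$.

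\begin{theorem}[Classification of sampling rules]\label{thm:class}
For a sampling rule $\pi$ the following are equivalent.
\begin{itemize}
\item[\rm(i)] The rule is admissible.
\item[\rm(ii)] In finite dimensions, DSBGD converges for every $A$ and every constant stepsize $\eta>0$ with $\eta\|A\|^2<2$.
\item[\rm(iii)] For every Hilbert--Schmidt operator $A$, DSBGD converges with some constant stepsize.
\end{itemize}
If $\pi$ is not admissible, then {\rm(ii)} fails with $2$ replaced by any positive number.
\end{theorem}

\begin{remark}\label{rem:ex}
The conditions are easy to check.
\begin{itemize}
\item[\rm(a)] Let the two index sequences be independent of each other, and let each be i.i.d., reshuffled or cyclic. The rule is admissible exactly when at least one of them is i.i.d.
\item[\rm(b)] Visiting every pair $(i,j)$ once per epoch is never admissible. Neither is drawing one equation and then sweeping over all blocks.
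\item[\rm(c)] An i.i.d.\ sequence of pairs ($m=1$) is admissible exactly when $i_1$ and $j_1$ are independent.
\item[\rm(d)] The direction of time matters. Let $n_x=n_y$ and $m=2$, and let the indices be independent and uniform except for one tie. The tie $i_2=j_1$ is admissible, and the tie $j_2=i_1$ is not.
\end{itemize}
The constant $2$ in {\rm(ii)} is optimal, as a matrix with one nonzero entry shows.
\end{remark}

The next two theorems sharpen the two sides of the classification.

\begin{theorem}[Regularizing property]\label{thm:reg}
There is a constant $\mu_\pi>0$, depending only on $\pi$, with the following property. Let $\eta_k\equiv\eta>0$, and assume one of the following:
\begin{itemize}
\item[\rm(i)] {\rm(R1)} holds and $\eta L<2$;
\item[\rm(ii)] {\rm(R2)} holds, $A$ is Hilbert--Schmidt and $\eta\|A\|_\HS^2\le\mu_\pi$.
\end{itemize}
Then DSBGD converges to a solution $x_*$, and $\E[\|x_k^\delta-x_k\|^2]\le Ck\delta^2$. Consequently $\E[\|x^\delta_{k(\delta)}-x_*\|^2]\to0$ as $\delta\to0^+$ for every a priori stopping index with $k(\delta)\to\infty$ and $\delta^2k(\delta)\to0$.
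\end{theorem}

If $A$ is injective, then $x_*=x^\dag$. Otherwise $x_*$ can be random even under independent sampling. For instance, if $A_1x$ is the sum of two scalar blocks and all other $A_i$ vanish, the difference of the two blocks is a nonconstant martingale.

\begin{theorem}[Divergence]\label{thm:div}
Suppose that $\pi$ is not admissible. Then there are an integer $s\ge1$, a Hilbert--Schmidt operator $A$ and an element $x^\dag\in\bigcap_{\nu>0}{\rm range}((A^*A)^\nu)$ with the following property. For every $c_0>0$ and $0\le\alpha<\frac1{2s-1}$, the iterates with $x_1=0$ and $\eta_k=c_0k^{-\alpha}$ satisfy almost surely
\begin{equation}\label{eqn:growth}
\|r_k\|\to\infty\quad\mbox{and}\quad\liminf_{k\to\infty}\frac{\ln\ln\|r_k\|}{\ln k}\ge1-(2s-1)\alpha .
\end{equation}
For $\alpha=0$ the growth is exponential. Moreover, $\inf_k\|x_k-x^\dag\|>0$ almost surely.
\end{theorem}

By the last assertion, no stopping rule turns this iteration into a regularization method, although $x^\dag$ satisfies every H\"older source condition.

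We call $\pi$ a \emph{permutation rule} if every word in its support lists each of the $n_xn_y$ pairs exactly once. Random reshuffling and all cyclic orders of the pairs are of this type.

\begin{theorem}[Critical decay for permutation rules]\label{thm:perm}
Let $\pi$ be a permutation rule, and let $\eta_k=c_0k^{-\alpha}$ with $c_0>0$.
\begin{itemize}
\item[\rm(i)] Theorem \ref{thm:div} holds with $s=2$. For its operator and $0\le\alpha<\frac13$, almost surely $\ln\ln\|r_k\|/\ln k\to1-3\alpha$.
\item[\rm(ii)] Let $\frac13<\alpha\le1$. Then for every bounded $A$ and along every path, $x_k$ converges to a solution of \eqref{eqn:lin}, and $\|x_k^\delta-x_k\|^2\le C\delta^2\sum_{t<k}\eta_t$ with $C$ independent of the path.
\end{itemize}
\end{theorem}

\begin{remark}
The classification concerns rules that are fixed before the operator is known. An inadmissible rule can still converge on particular operators. We do not settle the endpoint $\alpha=\frac13$, nor whether the Hilbert--Schmidt assumption can be dropped from Theorem \ref{thm:reg}{\rm(ii)} in general. It can be dropped for reshuffled blocks; see Remark \ref{rem:rev}.
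\end{remark}

\section{Regularizing property}\label{sec:reg}

Expanding \eqref{eqn:dsbgd} over one epoch gives $x_{m+1}^\delta=x_1-M(Ax_1-y^\delta)$, with the \emph{epoch operator}
\begin{equation}\label{eqn:M}
M=\sum_{t=1}^m(-1)^{t-1}\sum_{1\le k_1<\dots<k_t\le m}\eta_{k_1}\cdots\eta_{k_t}\,B_{k_t}AB_{k_{t-1}}\cdots AB_{k_1}.
\end{equation}
We write $M_t$ for the corresponding operator of the steps $tm+1,\dots,tm+m$. For a constant stepsize $\eta$ we put $\bar M_\eta=\E[M]$.

\subsection{A convergence criterion}

\begin{lemma}\label{lem:crit}
Let $\eta_k\equiv\eta$. Let $W$ be bounded, self-adjoint and coercive on $X$, and put $\langle\cdot,\cdot\rangle_W=\langle W\cdot,\cdot\rangle$. Suppose that, for all $x\in X$ and $y\in Y$,
\begin{equation}\label{eqn:crit}
\E[\|x-MAx\|_W^2]\le\|x\|_W^2-c\|Ax\|^2,\qquad|\langle x,\bar M_\eta y\rangle_W|\le C\|Ax\|\|y\|.
\end{equation}
Then DSBGD converges, and $\E[\|x_k^\delta-x_k\|^2]\le Ck\delta^2$.
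\end{lemma}

\begin{proof}
Let $\Phi=I-\bar M_\eta A$. Jensen's inequality gives $\|\Phi x\|_W^2\le\|x\|_W^2-c\|Ax\|^2$. Hence $\Phi$ is a $W$-contraction with fixed space $\mathcal N(A)$, and $A\Phi^tx\to0$ for every $x$. It follows that $\Phi^t(I-\Phi)x=\bar M_\eta A\Phi^tx\to0$. For a contraction on a Hilbert space, the closure of ${\rm range}(I-\Phi)$ is the orthogonal complement of the fixed space. Therefore $\Phi^t$ converges strongly to the $W$-orthogonal projector $\Pi$ onto $\mathcal N(A)$.

Summing the first inequality in \eqref{eqn:crit} over the epochs yields $\sum_t\E[\|r_{tm+1}\|^2]<\infty$. The martingale differences $\zeta_t=(\bar M_\eta-M_t)r_{tm+1}$ are thus square summable, and
\[
e_{tm+1}=\Phi^te_1+\sum_{l<t}\Phi^{t-1-l}\zeta_l .
\]
Set $e_*=\Pi(e_1+\sum_{l\ge0}\zeta_l)\in\mathcal N(A)$. By orthogonality and dominated convergence,
\[
\E[\|e_{tm+1}-e_*\|^2]=\|(\Phi^t-\Pi)e_1\|^2+\sum_{l<t}\E[\|(\Phi^{t-1-l}-\Pi)\zeta_l\|^2]+\sum_{l\ge t}\E[\|\Pi\zeta_l\|^2]\to0 .
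\]
Inside an epoch we have $\|x_k-x_{tm+1}\|\le C\|r_{tm+1}\|$. So the whole sequence converges to $x_*=x^\dag+e_*$.

An epoch maps the difference $\Delta=x^\delta_{tm+1}-x_{tm+1}$ to $\Delta_+=\Delta-M_tA\Delta+M_t\xi$. Expanding the square and using both parts of \eqref{eqn:crit}, we get
\[
\E[\|\Delta_+\|_W^2\mid\Delta]\le\|\Delta\|_W^2-c\|A\Delta\|^2+C\|A\Delta\|\delta+C\delta^2\le\|\Delta\|_W^2+C\delta^2 .
\]
Summation gives the stability bound at the ends of the epochs. Inside an epoch, $\|x_k^\delta-x_k\|\le C(\|\Delta\|+\delta)$.
\end{proof}

\subsection{The two admissible families}

Under (R1), the one-step estimate of \cite[Lemma 3.1]{XZ} persists in a weighted norm. Under (R2), the norm has to be adapted to the operator. Put $Q_X=\sum_jq_jD_j^X$ and $Q_Y=\sum_ip_iD_i^Y$.

\begin{proof}[Proof of Theorem \ref{thm:reg}]
It suffices to verify \eqref{eqn:crit}.

(i) Take $W=Q_X^{-1}$. By (R1),
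\begin{align*}
\E[\|e_{k+1}\|_W^2\mid i_1,j_1,\dots,i_k]&=\|e_k\|_W^2-2\eta\|A_{i_k}e_k\|^2+\eta^2\|A_{i_k}^*A_{i_k}e_k\|^2\\
&\le\|e_k\|_W^2-\eta(2-\eta L)\|A_{i_k}e_k\|^2 .
\end{align*}
For $k\le m$ we also have
\[
\|A_{i_k}e_1\|\le\|A_{i_k}e_k\|+\eta L\sum_{l<k}\|A_{i_l}e_l\|\le2\sum_{l=1}^m\|A_{i_l}e_l\|.
\]
Hence $m\sum_ip_i\|A_ie_1\|^2\le4m^2\sum_{l=1}^m\E[\|A_{i_l}e_l\|^2]$, and the first inequality in \eqref{eqn:crit} follows. Next, average each term of \eqref{eqn:M} over its last index $j_{k_t}$, given the letters to its left. By (R1) this replaces $D^X_{j_{k_t}}$ by $Q_X$. Thus $\bar M_\eta=Q_XA^*N$ with $N$ bounded, which gives the second inequality.

(ii) Average each term of \eqref{eqn:M} over its first index $i_{k_1}$, given the letters to its right. By (R2),
\[
\bar M_\eta=\Big(m\eta Q_X+\sum_{t\ge2}(-1)^{t-1}\eta^t\sum_{k_1<\dots<k_t}\E[B_{k_t}A\cdots B_{k_2}AD_{j_{k_1}}^X]\Big)A^*Q_Y .
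\]
Write the bracket as $m\eta Q_X^{1/2}(I+R)Q_X^{1/2}$. If $\eta\|A\|_\HS^2\le1$, then $\|R\|_\HS\le C_\pi\eta\|A\|_\HS^2$ with $C_\pi$ depending only on $\pi$. So $\|R\|_\HS\le\frac18$ when $\mu_\pi$ is small. Apply Lemma \ref{lem:tri} to $R$ and $\tilde A=Q_Y^{1/2}AQ_X^{1/2}$ to obtain operators $S$ and $Z$, and take $W=Q_X^{-1/2}(I+S)Q_X^{-1/2}$. With $\tilde x=Q_X^{-1/2}x$ we have $\tilde A\tilde x=Q_Y^{1/2}Ax$ and
\[
\langle x,\bar M_\eta y\rangle_W=m\eta\langle\tilde A\tilde x+\tilde AZ^*\tilde x,Q_Y^{1/2}y\rangle,\qquad\|\tilde AZ^*\tilde x\|\le\tfrac12\|\tilde A\tilde x\| .
\]
This proves the second inequality in \eqref{eqn:crit}. Taking $y=Ax$ and using $\|M\|\le C_\pi\eta\|A\|$, we obtain
\[
\E[\|x-MAx\|_W^2]\le\|x\|_W^2-\eta\big(m\min_ip_i-C_\pi\eta\|A\|^2\big)\|Ax\|^2 .
\]
For small $\mu_\pi$ this is the first inequality.
\end{proof}

\begin{remark}\label{rem:rev}
Let the data indices be i.i.d.\ and independent of the block indices. Let $(j_1,\dots,j_m)$ have the same law as its reversal, as it does under reshuffling. Then $R$ is self-adjoint with $\|R\|\le C_\pi\eta\|A\|^2$ for small $\eta$, and $S=(I+R)^{-1}-I$ gives $Z=0$. The proof therefore covers every bounded $A$ with $\eta\|A\|^2\le\mu_\pi$.
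\end{remark}

In finite dimensions, duality gives the full range of stepsizes.

\begin{prop}\label{prop:dual}
Let $X$ and $Y$ be finite-dimensional. If {\rm(R2)} holds and $\eta\|A\|^2<2$, then DSBGD converges.
\end{prop}

\begin{proof}
We have $r_{tm+1}=\Psi_tr_1$ with $\Psi_t=(I-\eta AB_{tm})\cdots(I-\eta AB_1)$. The adjoint of a factor is $I-\eta D_{i_k}^YAD_{j_k}^XA^*$. This is a DSBGD step for the equation $A^*y=0$, with data index $j_k$ and block index $i_k$. Hence $\Psi_t^*y$ has the law of the iterate after $t$ epochs for that equation, started at $y$, under the mirrored rule $(j_m,i_m,\dots,j_1,i_1)$. The mirrored rule satisfies (R1), so Theorem \ref{thm:reg}(i) gives $\E[\|A^*\Psi_t^*y\|^2]\to0$.

Summing over an orthonormal basis of $Y$, we get $\E[\|\Psi_tA\|_\HS^2]\to0$. Thus there is $t_0$ such that $\E[\|\Psi_{t_0}r\|^2]\le\frac12\|r\|^2$ for all $r\in{\rm range}(A)$. Since the epochs are independent, $\E[\|r_k\|^2]$ decays geometrically. The bound $\|x_{k+1}-x_k\|\le\eta\|A\|\|r_k\|$ then shows that $x_k$ converges in mean square, and the limit has residual zero.
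\end{proof}

\section{Divergence for inadmissible rules}\label{sec:div}

\subsection{A rank condition}

Let $d\ge1$, and let $a_1,\dots,a_{n_y}$ and $b_1,\dots,b_{n_x}$ be symmetric $d\times d$ matrices at distance less than $\frac15$ from $I$. Then $\|b_ja_i-I\|\le\frac12$. With $X_j=Y_i=\R^d$, define $F:\R^d\to Y$ and $G:X\to\R^d$ by
\[
Fz=(a_i^{1/2}z)_{i=1}^{n_y},\qquad G\big((x^{(j)})_{j=1}^{n_x}\big)=\sum_jb_j^{1/2}x^{(j)} .
\]
Thus $F^*D_i^YF=a_i$ and $GD_j^XG^*=b_j$. We call the rank $d$ matrix $A_0=FG$ a \emph{test matrix}. In this section $\bar M_\eta$ always belongs to $A_0$.

The matrix $\eta^{-1}G\bar M_\eta F$ is a polynomial in $\eta$. Its value at zero, $\sum_{k=1}^m\E[b_{j_k}a_{i_k}]$, is invertible. Hence
\[
J_\eta=\bar M_\eta F(G\bar M_\eta F)^{-1}\quad\mbox{and}\quad\Gamma_\eta=(I-J_\eta G)\bar M_\eta
\]
extend analytically to a neighborhood of $\eta=0$, and
\begin{equation}\label{eqn:Gamma}
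\Gamma_0=0,\qquad G\Gamma_\eta=0,\qquad\Gamma_\eta F=0 .
\end{equation}
The Schur complement $\Gamma_\eta$ vanishes for a small $\eta>0$ exactly when $\bar M_\eta$ has the same rank as $A_0$.

Suppose that $\Gamma_\eta$ is not identically zero, and let $s\ge1$ be its order of vanishing at $\eta=0$. By \eqref{eqn:Gamma}, there are unit vectors $v\in\mathcal N(G)$ and $u\in\mathcal N(F^*)$ with
\begin{equation}\label{eqn:sign}
\langle v,\Gamma_\eta u\rangle\le-c\eta^s\quad\mbox{for all small }\eta>0 .
\end{equation}
The matrix $A^{(\epsilon)}=A_0+\epsilon uv^\top$ has the singular value $\epsilon$, with singular vectors $u$ and $v$. The next result shows that the iteration amplifies the error in the direction $v$.

\begin{prop}\label{prop:escape}
Assume \eqref{eqn:sign}. There are $c,C,\epsilon_*,\eta_*>0$, depending only on $\pi$, $A_0$, $u$ and $v$, with the following property. Let $0<\epsilon\le\epsilon_*$ and $\eta_*\ge\eta_1\ge\eta_2\ge\dots>0$. Then DSBGD for $A^{(\epsilon)}$, with exact data and $e_1=v$, satisfies
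\begin{equation}\label{eqn:escape}
\E[\|r_k\|^{-1}]\le\frac C\epsilon\exp\Big(-c\epsilon\sum_{t<k}\eta_t^s+C\epsilon^2\sum_{t<k}\eta_t\Big),\qquad k\ge1 .
\end{equation}
\end{prop}

\begin{proof}
We first find an invariant cone. Put $z_k=Ge_k$ and $\sigma_k=\langle v,e_k\rangle$, so that $z_1=0$ and $\sigma_1=1$. The residual is the orthogonal sum $r_k=Fz_k+\epsilon\sigma_ku$. For $\epsilon,\eta_k\le1$, the recursion \eqref{eqn:dsbgd} and the bound $\|I-\eta_kb_ja_i\|\le1-\eta_k/2$ give, with a fixed $C_1$,
\begin{align*}
\|z_{k+1}\|&\le(1-\eta_k/2)\|z_k\|+C_1\eta_k\epsilon(\|z_k\|+|\sigma_k|),\\
|\sigma_{k+1}-\sigma_k|&\le C_1\eta_k(\|z_k\|+\epsilon|\sigma_k|).
\end{align*}
Let $\epsilon$ be so small that $8C_1\epsilon\le1$ and $C_1(8C_1+1)\epsilon\le\frac14$. If $\sigma_k>0$ and $\|z_k\|\le8C_1\epsilon\sigma_k$, then
\[
\|z_{k+1}\|\le8C_1\epsilon(1-\eta_k/4)\sigma_k\quad\mbox{and}\quad\sigma_{k+1}\ge(1-\eta_k/4)\sigma_k .
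\]
By induction, along every path and for all $k$,
\begin{equation}\label{eqn:cone}
\sigma_k>0,\quad\|z_k\|\le C\epsilon\sigma_k,\quad\epsilon\sigma_k\le\|r_k\|\le C\epsilon\sigma_k,\quad|\sigma_{k+1}/\sigma_k-1|\le C\epsilon\eta_k .
\end{equation}

Next we compute the drift inside the cone. Define $\ell_\eta(x)=\langle v,x-J_\eta Gx\rangle$ and $\tilde\sigma_k=\ell_{\eta_k}(e_k)$. By \eqref{eqn:cone}, $\frac12\sigma_k\le\tilde\sigma_k\le2\sigma_k$ for small $\epsilon$. Let an epoch start at step $k$. Let $M$ be its epoch operator for $A^{(\epsilon)}$, and put $\eta=\eta_k$ and $\eta'=\eta_{k+m}$. By \eqref{eqn:M},
\[
\|M\|\le C\eta\quad\mbox{and}\quad\|\E[M]-\bar M_\eta\|\le C(\epsilon\eta+\eta-\eta').
\]
Moreover,
\[
\tilde\sigma_{k+m}-\tilde\sigma_k=-\ell_\eta(Mr_k)+\langle v,(J_\eta-J_{\eta'})z_{k+m}\rangle,
\]
and the last term has modulus at most $C(\eta-\eta')\epsilon\sigma_k$. By \eqref{eqn:Gamma} and \eqref{eqn:sign},
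\[
-\ell_\eta(\bar M_\eta r_k)=-\langle v,\Gamma_\eta r_k\rangle=-\epsilon\sigma_k\langle v,\Gamma_\eta u\rangle\ge c\epsilon\eta^s\sigma_k .
\]
Since $M$ is independent of $e_k$, the relative increment $\zeta=\tilde\sigma_{k+m}/\tilde\sigma_k-1$ satisfies
\[
|\zeta|\le C\epsilon\eta\le\tfrac12,\qquad\E[\zeta\mid e_k]\ge c\epsilon\eta^s-C\epsilon^2\eta-C(\eta-\eta').
\]
The inequality $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ now gives
\[
\E[\tilde\sigma_{k+m}^{-1}]\le\exp\big(-c\epsilon\eta^s+C\epsilon^2\eta+C(\eta-\eta')\big)\,\E[\tilde\sigma_k^{-1}].
\]
Multiply these bounds over the epochs. The differences $\eta-\eta'$ telescope, and $m\eta^s\ge\sum_{t=k}^{k+m-1}\eta_t^s$. By \eqref{eqn:cone}, an incomplete last epoch changes only the constant. Together with $\|r_k\|\ge\epsilon\sigma_k$, this proves \eqref{eqn:escape}.
\end{proof}

It remains to show that a rule with $\Gamma_\eta\equiv0$ for every test matrix is admissible.

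\subsection{Vanishing cumulants}

Let $\Omega=\{1,\dots,m\}\times{\rm supp}\,\pi$. We call $k$ the \emph{phase} of $(k,w)\in\Omega$. For a function $h$ on $\Omega$, define its phase mean, its mean and its centered part by
\[
\hat h(k)=\sum_w\pi(w)h(k,w),\qquad\langle h\rangle=\frac1m\sum_{k=1}^m\hat h(k),\qquad Ph=h-\langle h\rangle .
\]
Let $U_i$ and $V_j$ multiply $h(k,w)$ by the indicators of $\{i_k=i\}$ and $\{j_k=j\}$, respectively. Thus $\langle U_i1\rangle=p_i$ and $\langle V_j1\rangle=q_j$. The passage to the next step is described by
\[
(Th)(k,w)=h(k-1,w)\quad(k\ge2),\qquad(Th)(1,w)=\hat h(m).
\]
Then $T1=1$, $\langle Th\rangle=\langle h\rangle$ and $T^mh=\hat h$. On functions of the phase alone, $T$ is the cyclic shift. So only constants are fixed by $T$, and $I-T$ is invertible on the space $\mathcal L_0$ of complex functions with mean zero. Put
\[
K=(I-T)^{-1}TP,\qquad L_{ij}=V_jU_iT,\qquad\tilde L_{ij}=V_jPU_iT .
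\]
For a string $\gamma=(i_1,j_1,\dots,i_t,j_t)$ of any length $|\gamma|=t\ge0$, let $L_\gamma=L_{i_tj_t}\cdots L_{i_1j_1}$, and define $\tilde L_\gamma$ likewise. The numbers $\langle\tilde L_\gamma1\rangle$ are Boolean cumulants in the sense of \cite{SW}, but no theory of these is needed.

\begin{prop}\label{prop:cum}
If $\Gamma_\eta\equiv0$ for every test matrix, then $\langle\tilde L_\gamma1\rangle=0$ for every nonempty string $\gamma$.
\end{prop}

\begin{proof}
Fix a test matrix, a small $\eta>0$ and $g=(g_1,\dots,g_{n_y})\in(\R^d)^{n_y}$. For $g_0\in\R^d$, consider the data $y=(a_i^{-1/2}(g_i-g_0))_i$. They satisfy
\[
\eta^{-1}G\bar M_\eta y=\sum_{k=1}^m\E[b_{j_k}(g_{i_k}-g_0)]+O(\eta\|y\|).
\]
Hence there is a unique $g_0$ with $G\bar M_\eta y=0$. It is linear in $g$, and $\|g_0\|\le C\|g\|$ uniformly in small $\eta$. Since $\Gamma_\eta=0$, we even have $\bar M_\eta y=0$.

Run one epoch for $A_0$ with the data $y$, starting from $x_1=0$. Then $\E[x_{m+1}]=\bar M_\eta y=0$. Put $z_k=Gx_k$ and $\theta_k=g_{i_k}-g_0-a_{i_k}z_k$, and regard $z$ and $\theta$ as $\R^d$-valued functions on $\Omega$. Step $k$ adds $\eta b_{j_k}^{1/2}\theta_k$ to block $j_k$. Therefore $\E[x_{m+1}]=0$ means that
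\begin{equation}\label{eqn:drift}
\langle V_j\theta\rangle=0\quad\mbox{for all }j .
\end{equation}
Let $\mathbf a=\sum_ia_iU_i$ and $\mathbf b=\sum_jb_jV_j$. By \eqref{eqn:drift}, both $\theta$ and $\mathbf b\theta$ have mean zero. The relations $z_{k+1}=z_k+\eta b_{j_k}\theta_k$ and $z_1=0=\E[z_{m+1}]$ say that $z=T(z+\eta\mathbf b\theta)$. Hence $z=\langle z\rangle+\eta K\mathbf b\theta$. Inserting this into the definition of $\theta$ and applying $P$, we obtain
\[
(I+\eta P\mathbf aK\mathbf b)\theta=\sum_i(PU_i1)\,(g_i-a_i\langle z\rangle).
\]
The vector $\langle z\rangle$ is linear in $g$, with norm at most $C\eta\|g\|$. So $(g_i-a_i\langle z\rangle)_i$ takes every value as $g$ varies. By \eqref{eqn:drift}, the $d\times d$ matrices $\langle V_j(I+\eta P\mathbf aK\mathbf b)^{-1}PU_i1\rangle$ therefore vanish for all small $\eta>0$. The coefficient of $\eta^{t-1}$ gives, for fixed $i_1$ and $j_t$,
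\[
\sum_{j_1,i_2,\dots,j_{t-1},i_t}\big\langle V_{j_t}PU_{i_t}K\cdots V_{j_2}PU_{i_2}K\,V_{j_1}PU_{i_1}1\big\rangle\,a_{i_t}b_{j_{t-1}}\cdots a_{i_2}b_{j_1}=0 .
\]
This holds for every test matrix, so every scalar coefficient vanishes by Lemma \ref{lem:free}.

Let $\mathcal S_0$ be the span of the functions inside these means, over all $t\ge1$ and all indices. We have shown that $\mathcal S_0\subset\mathcal L_0$. The space $\mathcal S_0$ is invariant under every $V_jPU_iK$. Summing over $i$ and $j$ shows that it is invariant under $K$, and hence under $I+K$, which equals $(I-T)^{-1}$ on $\mathcal L_0$. Being finite-dimensional, it is also invariant under $I-T$. It is therefore invariant under $\tilde L_{ij}$, which equals $V_jPU_iK(I-T)$ on $\mathcal L_0$. Since $\tilde L_{ij}1=V_jPU_i1\in\mathcal S_0$, every $\tilde L_\gamma1$ with $|\gamma|\ge1$ lies in $\mathcal S_0$.
\end{proof}

\subsection{The dichotomy}

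\begin{prop}\label{prop:dich}
If $\langle\tilde L_\gamma1\rangle=0$ for every nonempty string $\gamma$, then {\rm(R1)} or {\rm(R2)} holds.
\end{prop}

\begin{proof}
Let $\mathcal S\subset\mathcal L_0$ be the complex span of the functions $\tilde L_\gamma1$ with $|\gamma|\ge1$, and let $\mathcal S^+=\mathcal S+\mathbb C1$. Then $\tilde L_{ij}\mathcal S^+\subset\mathcal S$. Summing over $j$, over $i$, or over both, we get
\begin{equation}\label{eqn:inv}
U_iT\mathcal S^+\subset\mathcal S^+,\qquad V_jT\mathcal S\subset\mathcal S,\qquad T\mathcal S\subset\mathcal S .
\end{equation}
Let $\mathcal M$ be the span of all $L_\gamma1$. Let $\mathcal R_t$ be the span of the functions $L_\gamma V_j1$ with $|\gamma|<t$, so that $\mathcal R_0=\{0\}$. Since $V_j1=\sum_iL_{ij}1$, we have $\mathcal R_t\subset\mathcal M$. The identity $L_{ij}h-\tilde L_{ij}h=\langle U_iTh\rangle V_j1$ and a telescoping sum give, for every $h$,
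\begin{equation}\label{eqn:tel}
L_\gamma h-\tilde L_\gamma h\in\mathcal R_{|\gamma|}.
\end{equation}
In particular $\mathcal M=\mathcal S^++\bigcup_t\mathcal R_t$.

For $\omega\in\mathbb Z_m$ put $\chi_\omega(k)=\exp(2\pi\mathrm i\,\omega k/m)$. Since $T(\chi_\omega h)=\chi_\omega(-1)\chi_\omega Th$, multiplication by $\chi_\omega$ commutes with $U_iT$ and with every $L_\gamma$ up to a nonzero scalar. Call $\omega$ a \emph{frequency} of $h$ if $\langle\chi_{-\omega}h\rangle\ne0$. Let $H$ consist of $0$ and all frequencies of elements of $\mathcal S$. Then $H=-H$, because $\mathcal S$ is spanned by real functions. If $h\in\mathcal S$, then $\mathcal S$ contains $T^mh=\hat h$ and all its cyclic shifts. Hence
\begin{equation}\label{eqn:chi}
\chi_\omega\in\mathcal S\quad\mbox{for all }\omega\in H\setminus\{0\}.
\end{equation}

\medskip\noindent\emph{Case 1: $H=\{0\}$. We prove {\rm(R2)}.}
Every $h\in\mathcal S$ has $\hat h=0$. By \eqref{eqn:inv}, the phase mean of $U_iTh$ is then constant. It vanishes at phase $1$, where $Th=\hat h(m)=0$. So $\langle U_iTh\rangle=0$, and $L_{ij}=\tilde L_{ij}$ on $\mathcal S$. Consequently $L_\gamma V_j(U_i-p_i)1=\tilde L_\gamma\tilde L_{ij}1$ has phase mean zero. For $|\gamma|=m-k$, its value at phase $m$ gives
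\[
\E\big[(1_{\{i_k=i\}}-p_i)\,1_{\{j_k=j\}}\,1_{\{(i_{k+1},\dots,j_m)=\gamma\}}\big]=0 .
\]
This is (R2).

\medskip\noindent\emph{Case 2: $H\ne\{0\}$. We prove {\rm(R1)} in three steps.}

\emph{Step 1: $H$ is a subgroup.} Otherwise there are nonzero $\omega,\omega'\in H$ with $\pm(\omega-\omega')\notin H$. We claim that $L_\gamma\chi_\omega$ and $L_\gamma\chi_{\omega'}$ lie in $\mathcal S$ for every $\gamma$. For the empty string this is \eqref{eqn:chi}. Suppose it holds for $\gamma$. Then $U_iTL_\gamma\chi_{\omega'}\in\mathcal S^+$ does not have the frequency $\omega'-\omega$. The function $U_iTL_\gamma\chi_\omega$ is a multiple of $\chi_{\omega-\omega'}U_iTL_\gamma\chi_{\omega'}$, so it has mean zero. Hence $L_{ij}L_\gamma\chi_\omega=\tilde L_{ij}L_\gamma\chi_\omega\in\mathcal S$. Exchanging $\omega$ and $\omega'$ completes the induction.

The claim gives $\langle\chi_\omega L_\gamma1\rangle=0$ for all $\gamma$. So $-\omega$ is not a frequency of any element of $\mathcal M\supset\mathcal S$. This contradicts $-\omega\in H\setminus\{0\}$.

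\emph{Step 2: all frequencies of elements of $\mathcal M$ lie in $H$.} Let $\omega\in H\setminus\{0\}$. By \eqref{eqn:inv} and \eqref{eqn:chi}, $V_j\chi_\omega\in\mathcal S$. Applying \eqref{eqn:tel} to $h=V_j\chi_\omega$, we find
\begin{equation}\label{eqn:lower}
\chi_\omega\mathcal R_{t+1}\subset\mathcal S+\mathcal R_t\quad\mbox{for all }t\ge0\mbox{ and }\omega\in H\setminus\{0\}.
\end{equation}
Such an $\omega$ exists, and $H$ is a group. Induction on $t$ therefore shows that the elements of $\mathcal R_t$ have all their frequencies in $H$. The same then holds for $\mathcal M$.

\emph{Step 3: conclusion.} Fix $i$ and $j$, and let $\Lambda=(V_j-q_j)U_iT$. Since $\langle\Lambda h\rangle=\langle\tilde L_{ij}h\rangle$, the functional $\langle\Lambda\,\cdot\,\rangle$ vanishes on $\mathcal S^+$. The operator $\Lambda$ is a linear combination of the $L_{ij'}$, so it preserves $\mathcal M$. By Step 2, we obtain the following test for $h\in\mathcal M$:
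\begin{equation}\label{eqn:test}
-\omega\mbox{ is a frequency of }\Lambda h\quad\Longrightarrow\quad\omega\in H\mbox{ and }\langle\Lambda(\chi_\omega h)\rangle\ne0 .
\end{equation}
For $h=1$, \eqref{eqn:chi} and \eqref{eqn:test} give $\widehat{\Lambda1}=0$. By the definition of $T$ at phase $1$, it follows that
\begin{equation}\label{eqn:one}
\widehat{\Lambda h}(1)=\hat h(m)\,\widehat{\Lambda1}(1)=0\quad\mbox{for every }h .
\end{equation}
Suppose that $\langle\Lambda\,\cdot\,\rangle$ vanishes on $\mathcal R_t$, and let $h\in\mathcal R_{t+1}$. By \eqref{eqn:lower} and \eqref{eqn:test}, $\Lambda h$ has no nonzero frequency. Its phase mean is thus constant, and it is zero by \eqref{eqn:one}. By induction, $\langle\Lambda\,\cdot\,\rangle$ vanishes on all of $\mathcal M$.

For $\omega\in H$, the function $\chi_\omega L_\gamma1$ is a multiple of $L_\gamma\chi_\omega\in\mathcal M$. So \eqref{eqn:test} shows that $\Lambda L_\gamma1$ has phase mean zero. For $|\gamma|=k-1$, its value at phase $k$ gives
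\[
\E\big[1_{\{(i_1,\dots,j_{k-1})=\gamma\}}\,1_{\{i_k=i\}}\,(1_{\{j_k=j\}}-q_j)\big]=0 .
\]
This is (R1).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:div} and \ref{thm:class}}

\begin{proof}[Proof of Theorem \ref{thm:div}]
By Propositions \ref{prop:cum} and \ref{prop:dich}, some test matrix has $\Gamma_\eta\not\equiv0$. Take $s$, $u$ and $v$ as in \eqref{eqn:sign}, and choose $l_0\ge1$ with $2^{-l_0}\le\epsilon_*$. On the spaces $X_j=Y_i=\ell^2(\R^d)$, define
\[
A=\bigoplus_{l\ge l_0}l^{-1}A^{(2^{-l})},\qquad x^\dag=\big(\exp(-l^2)\,v\big)_{l\ge l_0},
\]
where each block collects the corresponding blocks of all summands. The operator $A$ is Hilbert--Schmidt. In the $l$th summand, $v$ is an eigenvector of $A^*A$ with eigenvalue $l^{-2}4^{-l}$. Hence $x^\dag\in{\rm range}((A^*A)^\nu)$ for every $\nu>0$.

The $l$th component of $e_k$ follows DSBGD for $A^{(2^{-l})}$, with stepsizes $\eta_k/l^2$ and initial error $-\exp(-l^2)v$. For every $l\ge l_0$ with $c_0/l^2\le\eta_*$, Proposition \ref{prop:escape} gives
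\begin{equation}\label{eqn:sum}
\E[\|r_k\|^{-1}]\le Cl\,2^l\exp\Big(l^2-c\,2^{-l}l^{-2s}\sum_{t<k}\eta_t^s+C4^{-l}\sum_{t<k}\eta_t\Big).
\end{equation}

Let $\alpha=0$. For one sufficiently large $l$, the right-hand side decays exponentially in $k$. By Markov's inequality and the Borel--Cantelli lemma, $\|r_k\|$ grows exponentially almost surely.

Let $0<\alpha<\frac1{2s-1}$ and $0<\beta<1-(2s-1)\alpha$. Pick $\vartheta$ with $(s-1)\alpha<\vartheta<1-s\alpha-\beta$, and take $l=\lceil\vartheta\log_2k\rceil$ for large $k$. The negative term in the exponent of \eqref{eqn:sum} has the order $k^{1-s\alpha-\vartheta}(\ln k)^{-2s}$. The positive terms are $O(\ln^2k+k^{1-\alpha-2\vartheta})$, which is of lower order. So $\E[\|r_k\|^{-1}]\le\exp(-2k^\beta)$ for large $k$. As before, almost surely $\|r_k\|\ge\exp(k^\beta)$ for all large $k$. This proves \eqref{eqn:growth}.

Finally, \eqref{eqn:sum} shows that almost surely no $r_k$ vanishes. Since $\|r_k\|\to\infty$, we get $\inf_k\|e_k\|\ge\|A\|^{-1}\inf_k\|r_k\|>0$.
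\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Since $L\le\|A\|^2$, Theorem \ref{thm:reg} and Proposition \ref{prop:dual} show that (i) implies (ii) and (iii). Now let $\pi$ be inadmissible. Theorem \ref{thm:div} with $\alpha=0$ refutes (iii). For any constant $\eta\le\eta_*$, Proposition \ref{prop:escape} with $\epsilon\le\epsilon_*$ and $C\epsilon<c\eta^{s-1}$ shows that DSBGD diverges for the matrix $A^{(\epsilon)}$. These matrices have bounded norms, so $\eta\|A^{(\epsilon)}\|^2$ can be made arbitrarily small. This refutes (ii) with any positive constant in place of $2$.
\end{proof}

\section{Permutation rules}\label{sec:perm}

For a permutation rule, the operators $B_k$ of an epoch sum to $A^*$. The instability comes from the second-order term of \eqref{eqn:M}. We show that no choice of order removes it, and that sufficiently fast decay of the stepsize does.

\begin{proof}[Proof of Theorem \ref{thm:perm}]
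We first exhibit a test matrix with $s=2$. Take $d=1$. By \eqref{eqn:M},
\[
\bar M_\eta=\eta G^*F^*-\eta^2N+O(\eta^3),\qquad N=\sum_{l<k\le m}\E[B_kA_0B_l].
\]
For $v\in\mathcal N(G)$ and $u\in\mathcal N(F^*)$ we have $\bar M_\eta u=O(\eta^2)$. Also $J_\eta^*v=O(\eta)$, because $J_0=G^*(GG^*)^{-1}$. Hence
\[
\langle v,\Gamma_\eta u\rangle=-\eta^2\langle v,Nu\rangle+O(\eta^3).
\]
By \eqref{eqn:Gamma}, these pairings determine $\Gamma_\eta$. Let $\tau=(1,-1,0,\dots,0)$, of length $n_x$ or $n_y$ as needed, and take $v=(b_j^{-1/2}\tau_j)_j$ and $u=(a_i^{-1/2}\tau_i)_i$. Then
\[
\langle v,Nu\rangle=\sum_{l<k\le m}\E[\tau_{j_k}a_{i_k}b_{j_l}\tau_{i_l}].
\]
The right-hand side is a bilinear form in $(a,b)$. The numbers $\kappa_k=\tau_{i_k}\tau_{j_k}$ satisfy $\sum_k\kappa_k=0$ and $\sum_k\kappa_k^2=4$ for every word. So at $a=b=\tau$ the form equals $\E[\sum_{l<k}\kappa_k\kappa_l]=-2$. It therefore cannot vanish on the open set of test matrices, and some test matrix has $s=2$. The proof of Theorem \ref{thm:div} applies to it.

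We turn to upper bounds, for any bounded $A$ and $0<\alpha\le1$. Put $h_t=\eta_{tm+1}$. By \eqref{eqn:M}, $M_t=h_tA^*+R_t$ with $\|R_t\|\le\rho_t:=C(h_t^2+h_t-h_{t+1})$. Note that $\rho_t^2/h_t=O(t^{-3\alpha})$. There is a deterministic $t_0$ such that $\|M_t\|^2\le h_t/2$ and $h_t\|A\|^2\le1$ for $t\ge t_0$. For such $t$, any $z\in X$ and $g=Az-\xi$, Young's inequality gives
\begin{align}
\|z-M_tg\|^2&=\|z\|^2-2h_t\langle g+\xi,g\rangle-2\langle z,R_tg\rangle+\|M_tg\|^2\nonumber\\
&\le(1+2\rho_t^2/h_t)\|z\|^2-\tfrac12h_t\|g\|^2+2h_t\|\xi\|^2 .\label{eqn:path}
\end{align}

Take $z=e_{tm+1}$ and $\xi=0$. For $0<\alpha<\frac13$, \eqref{eqn:path} yields $\|r_k\|\le C\exp(Ck^{1-3\alpha})$. The same bound is trivial for $\alpha=0$. With \eqref{eqn:growth}, this proves (i).

For $\alpha>\frac13$ we have $\sum_t\rho_t^2/h_t<\infty$. So \eqref{eqn:path} shows that $e_{tm+1}$ is bounded and that $\sum_th_t\|r_{tm+1}\|^2<\infty$. By the Cauchy--Schwarz inequality, $\sum_t\|R_tr_{tm+1}\|<\infty$. Thus
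\[
e_{(t+1)m+1}=(I-h_tA^*A)e_{tm+1}-R_tr_{tm+1}
\]
is a summable perturbation of the Landweber iteration. Since $\sum_th_t=\infty$, the products of the contractions $I-h_tA^*A$, started at any $t\ge t_0$, converge strongly to the orthogonal projector onto $\mathcal N(A)$. By dominated convergence, $e_{tm+1}$ converges to an element of $\mathcal N(A)$. The displacement inside an epoch is $O(h_t)$, so $x_k$ converges to a solution.

Finally, take $z=x_{tm+1}^\delta-x_{tm+1}$ in \eqref{eqn:path} and iterate. The first $t_0$ epochs and an incomplete last epoch affect only the constant. This gives the stability bound in (ii).
\end{proof}

\begin{example}
The mechanism can be checked by hand for random reshuffling of the four entries of the invertible matrix
\[
A=\begin{pmatrix}1&2\\2&4-\epsilon\end{pmatrix},\qquad\epsilon>0 .
\]
Let $A^{\circ3}$ be its entrywise cube. Two distinct pairs appear in a given order with probability $\frac12$, and no pair is repeated. Hence
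\[
\bar M_\eta=\eta A^\top-\tfrac12\eta^2A^\top AA^\top+\tfrac12\eta^2(A^{\circ3})^\top+O(\eta^3).
\]
The term with $A^{\circ3}$ accounts for the missing repetitions and is absent under independent sampling. We have $\det A=-\epsilon$ and $\det(\eta^{-1}\bar M_\eta)=-\epsilon+18\eta+O(\eta^2+\epsilon\eta)$. For $\epsilon=\eta$ this gives $\det(\bar M_\eta A)=-17\eta^4+O(\eta^5)$. So for every small $\eta$, the mean epoch map $I-\bar M_\eta A$ has an eigenvalue greater than one.
\end{example}

\appendix
\section{Auxiliary estimates}\label{app}

The first lemma is a small-norm variant of triangular factorization along a chain of subspaces, in the spirit of Gohberg and Krein \cite{GK}.

\begin{lemma}\label{lem:tri}
Let $\tilde A:X\to Y$ be compact, and let $R:X\to X$ satisfy $\|R\|_\HS\le\frac18$. Then there is a self-adjoint $S$ with $\|S\|\le\frac14$ such that $Z=(I+S)(I+R)-I$ satisfies $\|\tilde AZ^*x\|\le\frac12\|\tilde Ax\|$ for all $x\in X$.
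\end{lemma}

\begin{proof}
Write operators as matrices in an orthonormal eigenbasis of $\tilde A^*\tilde A$, with eigenvalues $\lambda_k\ge0$. For a Hilbert--Schmidt operator $N$, let $\mathcal T(N)$ be the symmetric matrix with $\mathcal T(N)_{kl}=N_{kl}$ if $\lambda_k<\lambda_l$, and $\mathcal T(N)_{kl}=0$ if $\lambda_k=\lambda_l$. Then $\|\mathcal T(N)\|_\HS\le\sqrt2\|N\|_\HS$. So $S\mapsto-\mathcal T(R+SR)$ is a contraction in the Hilbert--Schmidt norm. Its fixed point $S$ is self-adjoint, with $\|S\|_\HS\le\sqrt2/(8-\sqrt2)\le\frac14$.

The operator $Z=S+R+SR$ has $\|Z\|_\HS\le\frac12$, and $Z_{kl}=0$ whenever $\lambda_k<\lambda_l$. If $x$ has the coordinates $f_k$, then
\[
\|\tilde AZ^*x\|^2=\sum_l\lambda_l\Big(\sum_kZ_{kl}f_k\Big)^2\le\sum_l\Big(\sum_k|Z_{kl}|\sqrt{\lambda_k}\,|f_k|\Big)^2\le\|Z\|_\HS^2\|\tilde Ax\|^2 .\qedhere
\]
\end{proof}

The second lemma is a standard fact on polynomial identities.

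\begin{lemma}\label{lem:free}
Let $f$ be a homogeneous polynomial in noncommuting variables. Suppose that, for every $d$, it vanishes on all tuples of symmetric $d\times d$ matrices near the identity. Then all coefficients of $f$ are zero.
\end{lemma}

\begin{proof}
The entries of $f$ are polynomials in the entries of its arguments, so $f$ vanishes on all symmetric tuples. Let $f$ have degree $n$, fix a monomial of that degree, and take $d=n+1$. For each variable, substitute the sum of the matrix units $E_{t,t+1}+E_{t+1,t}$ over the positions $t$ at which it occurs in the monomial. The $(1,n+1)$ entry of $f$ is then the coefficient of that monomial.
\end{proof}

\end{document}
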